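\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\e{\mathbf{e}}
\def\w{\mathbf{w}} \def\h{\mathbf{h}} \def\cc{\mathbf{c}} \def\uu{\mathbf{u}} \def\vv{\mathbf{v}}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\M{\mathbf{M}} \def\K{\mathbf{K}} \def\HH{\mathbf{H}}
\def\OM{\mathbf{\Omega}} \def\PH{\mathbf{\Phi}} \def\RP{\mathcal{A}}
\def\al{\boldsymbol{\alpha}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\RR}[1]{\mathbb{R}^{#1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\journal{Draft}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Stable Recovery from Samples in the Analysis Transform Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Images are often modeled as signals with a sparse gradient. Giryes showed that, after sampling in the transform domain, such signals can be recovered stably with the help of an ordinary sparse recovery program. His proof rests on the strong Sobolev inequality of Needell and Ward, which rests in turn on a deep theorem of Cohen, DeVore, Petrushev and Xu about the Haar coefficients of functions of bounded variation.

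We prove his theorem from the definitions in less than a page, using neither of these results. The hypotheses and the factor $\log(d/k)$ are unchanged, and the constants are much smaller. The idea is to set aside the coarsest Haar coefficients rather than the largest ones, after which the triangle inequality suffices. The same argument removes the logarithm in three or more dimensions. In two dimensions we show that it cannot be removed.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Low dimensional structure makes it possible to reconstruct a signal from far fewer measurements than it has entries. In compressed sensing one observes
\begin{equation}
\y = \M\x + \e,
\end{equation}
where $\x\in\RR{d}$ is unknown, $\M\in\RR{m\times d}$ is known and $\e$ is noise. The best understood structure is sparsity: a vector is $k$-sparse if at most $k$ of its entries are non-zero. Many programs, known as synthesis algorithms, recover sparse vectors under the following condition.

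\begin{defn}[Restricted isometry property (RIP) \cite{CT}]
The RIP constant $\delta_k$ of a matrix $\PH$ is the least $\delta\ge0$ such that
\[
(1-\delta)\norm{\uu}_2^2 \le \norm{\PH\uu}_2^2 \le (1+\delta)\norm{\uu}_2^2
\qquad\text{for all $k$-sparse $\uu$.}
\]
\end{defn}

In the analysis model \cite{EMR,NDEG} the sparse vector is $\OM\x$, for a given operator $\OM\in\RR{n\times d}$. Giryes \cite{Giryes} proposed to measure $\OM\x$, estimate it by a synthesis algorithm, and then return to the signal domain. The return is immediate if $\OM$ is a frame. The substantial case is the two dimensional finite difference (2D-DIF) operator, which annihilates constants and is badly conditioned on their orthogonal complement. For this operator he adds measurements $\B\x$ such that $\B\HH^{-1}$ has $\delta_{2k}<1$, where $\HH$ is the Haar transform. His main guarantee \cite[Theorem~2.4]{Giryes} states that recovery is then stable up to a factor $\log(d/k)$.

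Two earlier results carry the weight of his proof. The first is the theorem of Cohen, DeVore, Petrushev and Xu \cite{CDPX}, which implies that the $j$-th largest non-constant Haar coefficient of an image $\z$ satisfies
\begin{equation}
\label{eq:weak}
|c_{(j)}| \le \frac{C}{j}\norm{\OM\z}_1 .
\end{equation}
This is a difficult estimate, since it compares coefficients across all scales with a constant that does not depend on the number of scales. The second is the strong Sobolev inequality of Needell and Ward \cite[Theorem~8]{NW1}, which bounds $\norm{\z}_2$ in terms of $\norm{\OM\z}_1$ and $\norm{\B\z}_2$. They remove the largest Haar coefficients, bound both the $\ell_1$-norm and the $\ell_2$-norm of the rest by \eqref{eq:weak}, and apply the RIP.

Every proof of the two dimensional inequality that we know of takes this route. The estimate \eqref{eq:weak}, or its higher dimensional version \cite{CDDD}, also underlies the later guarantees in \cite{NW2,KW,Poon,ADX,AWY}; see \cite{KKS} for a survey.

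\subsection{Our Contribution}

We show that \eqref{eq:weak} is not needed. Summing it over $j>k$ costs a factor $\log(d/k)$, and at this price one can afford to treat each scale separately. We therefore set aside the \emph{coarsest} coefficients, at most $k$ of them, whatever their size. At most $\log_2(d/k)$ scales remain, and the triangle inequality bounds the $\ell_1$-norm of each by $\frac32\norm{\OM\z}_1$. No separate decay estimate is needed for the $\ell_2$-norm of the tail, and no function on the continuum appears.

The individual tools are old. The bound for one scale is a discrete form of the classical embedding of $BV$ in the Besov space $B^1_{1,\infty}$. Its closest use that we know of is by Cai and Xu \cite{CX}, who estimate Haar coefficients level by level to bound Gaussian widths, and so obtain exact recovery from Gaussian measurements. Poon \cite{Poon} derives a one dimensional strong Sobolev inequality from univariate Haar estimates, but turns to \eqref{eq:weak} for images. Splitting a vector into sorted blocks is the argument of Cand\`es, Romberg and Tao \cite{CRT}, used also in \cite{NW1}, and the last step of our proof is that of \cite{Giryes}. What we add is the observation that, once the coarse scales are set aside, these tools give the whole theorem for every matrix with $\delta_{2k}<1$.

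Section~\ref{sec:main} contains the proof and its extension to higher dimensions. Section~\ref{sec:sharp}, on which the proof does not depend, shows that the logarithm is necessary for images. Section~\ref{sec:conc} concludes.

\section{Recovery from the Transform Domain}
\label{sec:main}

We write $\vv_S$ for the vector that agrees with $\vv$ on the index set $S$ and vanishes elsewhere, and $[\vv]_k$ for a best $k$-term approximation of $\vv$. The setting is that of \cite{Giryes}.

\begin{defn}[Problem $\mathcal{P}$]
Given $\OM\in\RR{n\times d}$, $\A\in\RR{m_1\times n}$ and $\B\in\RR{m_2\times d}$, estimate $\x\in\RR{d}$ from
\[
\y_1=\A\OM\x+\e_1,\qquad \y_2=\B\x+\e_2 ,
\]
where the noise $\e=(\e_1,\e_2)$ is arbitrary. The set $T$ indexes $k$ entries of $\OM\x$ of largest magnitude, and $\OM_{T^C}\x=\OM\x-[\OM\x]_k$.
\end{defn}

Each scheme below starts by running a synthesis program $\RP$ for the matrix $\A$, which gives an estimate $\hat\w=\RP(\y_1)$ of $\OM\x$.

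\subsection{Guarantees for Frames}

We recall this case only for comparison, as its proof in \cite[Theorem~2.2]{Giryes} leaves nothing to simplify. Suppose that $\norm{\OM\z}_2\ge\mu\norm{\z}_2$ for all $\z$, where $\mu>0$, and put $\hat\x=\OM^\dag\hat\w$. Then
\[
\norm{\hat\x-\x}_2=\norm{\OM^\dag(\hat\w-\OM\x)}_2\le\mu^{-1}\norm{\hat\w-\OM\x}_2 .
\]
So any $\ell_2$ guarantee for $\RP$, deterministic or probabilistic, passes to $\hat\x$, and $\B$ is not needed.

\subsection{Guarantees for the 2D-DIF Operator}
\label{sec:2d}

Now let $\x$ be an $N\times N$ image, where $N$ is a power of $2$ and $d=N^2$. Let $\OM$ be the 2D-DIF operator, so that $\OM\x$ lists the differences between horizontally or vertically adjacent pixels.

For each scale $s\in\{2,4,\dots,N\}$ the image is tiled by $d/s^2$ dyadic squares of side $s$. Each square supports three Haar wavelets, whose values on its four quadrants are
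\begin{equation}
\label{eq:haar}
\frac1s\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad
\frac1s\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad
\frac1s\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\end{equation}
These wavelets and the constant image $1/N$ form an orthonormal basis of $\RR{d}$. They are the rows of $\HH$.

The scheme of \cite[Algorithm~2]{Giryes} returns any
\begin{equation}
\label{eq:decoder}
\hat\x\in\operatorname*{argmin}_{\tilde\x}\ \norm{\OM\tilde\x-\hat\w}_1
\quad\text{s.t.}\quad \norm{\B\tilde\x-\y_2}_2\le\norm{\e_2}_2 .
\end{equation}
As in that work, the synthesis program is assumed to satisfy
\begin{equation}
\label{eq:blackbox}
\norm{\al-\RP(\A\al+\e_1)}_1\le C_5\sqrt{k}\norm{\e_1}_2+C_6\norm{\al-[\al]_k}_1
\qquad\text{for all }\al\in\RR{n}.
\end{equation}
We keep the names that the constants have there.

\begin{thm}[Stable recovery for the 2D-DIF operator; Theorem~2.4 in \cite{Giryes} with explicit constants]
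\label{thm:main}
In Problem $\mathcal P$ let $\OM$ be the 2D-DIF operator and $1\le k\le d/2$. Suppose that $\B\HH^{-1}$ has RIP constant $\delta=\delta_{2k}<1$ and that $\RP$ satisfies \eqref{eq:blackbox}. Then every solution of \eqref{eq:decoder} satisfies
\begin{equation}
\label{eq:main}
\sqrt{1-\delta}\,\norm{\hat\x-\x}_2\le 2\norm{\e_2}_2+6\log_2(d/k)\left(C_5\norm{\e_1}_2+\frac{C_6}{\sqrt k}\norm{\OM_{T^C}\x}_1\right).
\end{equation}
In particular, with $C_7=(6C_5+2)/\sqrt{1-\delta}$ and $C_8=6C_6/\sqrt{1-\delta}$,
\[
\norm{\hat\x-\x}_2\le\log_2(d/k)\left(C_7\norm{\e}_2+\frac{C_8}{\sqrt k}\norm{\OM_{T^C}\x}_1\right).
\]
\end{thm}

\noindent{\em Proof:}
Let $\z$ be any image and let $\cc=\HH\z$.

\medskip\noindent\emph{Step 1: One scale.}
Let $\h$ be a wavelet on a square $Q$ of side $s$, and let $V_Q$ be the sum of the absolute differences of $\z$ between adjacent pixels of $Q$. By \eqref{eq:haar}, after exchanging rows and columns if necessary, the right half of $\h$ is the negative of its left half. Pair each pixel $q$ of the left half with the pixel $q'$ that lies $s/2$ places to its right. Then $|z_q-z_{q'}|$ is at most the sum of the absolute differences along their row of $Q$, and each row contains $s/2$ pairs. Hence
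\begin{equation}
\label{eq:one}
|\langle\h,\z\rangle|\le\frac1s\sum_q|z_q-z_{q'}|\le\frac1s\cdot\frac s2\,V_Q=\frac12V_Q .
\end{equation}
The squares of side $s$ are disjoint and carry three wavelets each. So the coefficients of any one scale have $\ell_1$-norm at most $\frac32\norm{\OM\z}_1$.

\medskip\noindent\emph{Step 2: Setting aside the coarse scales.}
Let $r=\lceil\frac12\log_2(d/k)\rceil$. Since $2\le d/k\le N^2$, we have $r\le\log_2(d/k)$ and $2^r\le N$. Let $S_0$ index the constant image and the wavelets of side greater than $2^r$. These form a basis of the images that are constant on each dyadic square of side $2^r$, so $|S_0|=d/4^r\le k$. Only $r$ scales lie outside $S_0$, and Step~1 gives
\begin{equation}
\label{eq:fine}
\norm{\cc_{S_0^C}}_1\le\tfrac32\log_2(d/k)\norm{\OM\z}_1 .
\end{equation}

\medskip\noindent\emph{Step 3: The RIP.}
Order the indices outside $S_0$ by decreasing magnitude of their coefficients, and cut the list into blocks $S_1,S_2,\dots$ of size $k$, the last possibly shorter. For $i\ge2$, each entry of $\cc_{S_i}$ has magnitude at most $\norm{\cc_{S_{i-1}}}_1/k$. Therefore
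\[
\tau:=\sum_{i\ge2}\norm{\cc_{S_i}}_2\le\frac1{\sqrt k}\norm{\cc_{S_0^C}}_1 .
\]
Put $\PH=\B\HH^{-1}$ and $\uu=\cc_{S_0\cup S_1}$. The vector $\uu$ is $2k$-sparse and $\PH\uu=\B\z-\sum_{i\ge2}\PH\cc_{S_i}$, so the RIP gives
\[
\sqrt{1-\delta}\,\norm{\uu}_2\le\norm{\B\z}_2+\sqrt{1+\delta}\,\tau .
\]
Now $\norm{\z}_2=\norm{\cc}_2\le\norm{\uu}_2+\tau$ and $\sqrt{1+\delta}+\sqrt{1-\delta}\le2$. Together with \eqref{eq:fine}, this yields
\begin{equation}
\label{eq:sobolev}
\sqrt{1-\delta}\,\norm{\z}_2\le\norm{\B\z}_2+\frac{2}{\sqrt k}\norm{\cc_{S_0^C}}_1
\le\norm{\B\z}_2+\frac{3\log_2(d/k)}{\sqrt k}\norm{\OM\z}_1 .
\end{equation}

\medskip\noindent\emph{Step 4: The recovery error.}
Take $\z=\hat\x-\x$. Both $\x$ and $\hat\x$ are feasible in \eqref{eq:decoder}, so $\norm{\B\z}_2\le2\norm{\e_2}_2$. By the minimality of $\hat\x$, and then \eqref{eq:blackbox} with $\al=\OM\x$,
\[
\norm{\OM\z}_1\le\norm{\OM\hat\x-\hat\w}_1+\norm{\OM\x-\hat\w}_1\le2\norm{\OM\x-\hat\w}_1
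\le2C_5\sqrt k\norm{\e_1}_2+2C_6\norm{\OM_{T^C}\x}_1 .
\]
Substituting in \eqref{eq:sobolev} proves \eqref{eq:main}. The last claim follows because $\log_2(d/k)\ge1$.
\hfill$\Box$
\bigskip

\begin{rem}
Inequality \eqref{eq:sobolev} is the strong Sobolev inequality, so Steps 1--3 are a proof of that result as well. Our constant $3/\sqrt{1-\delta}$ replaces the constant $72(480\sqrt5+168\sqrt3)/(1-\delta)\approx 98{,}000/(1-\delta)$ in the version used in \cite{Giryes}.
\end{rem}

\begin{rem}
No generality has been lost. The condition $2k\le d$ is implicit in the use of $\delta_{2k}$. If one allows $d/2<k\le d$, then every vector is $2k$-sparse, so $\sqrt{1-\delta}\norm{\z}_2\le\norm{\B\z}_2$ and \eqref{eq:main} still holds. The RIP of $\A$, also assumed in \cite{Giryes}, serves only to secure \eqref{eq:blackbox}. The proof is unchanged if $\OM$ includes periodic boundary differences.
\end{rem}

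\subsection{Guarantees for Other Analysis Operators}

The general result \cite[Theorem~2.6]{Giryes} takes an inequality of the type \eqref{eq:sobolev} as a hypothesis, and its proof is Step~4 with the $\ell_p$-norm in place of the $\ell_1$-norm. The work in applying it lies in verifying that hypothesis. For the $L$-dimensional finite difference ($L$D-DIF) operator on arrays with $d=N^L$ entries, \cite[Corollary~2.7]{Giryes} does so through \cite{NW2}, and hence through \cite{CDDD}, at the cost of a factor $\log d$. Theorem~\ref{thm:main} covers $L=2$. For each fixed $L\ge3$ its proof gives that corollary without the logarithm.

\begin{cor}[Stable recovery for the $L$D-DIF operator]
\label{cor:L}
In Problem $\mathcal P$ let $\OM$ be the $L$D-DIF operator, where $L\ge3$ and $N$ is a power of $2$, and let $\HH$ be the $L$-dimensional Haar transform. Suppose that $\B\HH^{-1}$ has RIP constant $\delta=\delta_{2k}<1$ for some $k\ge1$, and that $\RP$ satisfies \eqref{eq:blackbox}. Then every solution of \eqref{eq:decoder} satisfies
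\[
\sqrt{1-\delta}\,\norm{\hat\x-\x}_2\le2\norm{\e_2}_2+4\kappa_L\left(C_5\norm{\e_1}_2+\frac{C_6}{\sqrt k}\norm{\OM_{T^C}\x}_1\right),
\qquad \kappa_L=\frac{2^L-1}{2^{L/2}-2}.
\]
\end{cor}

\noindent{\em Proof:}
A dyadic cube $Q$ of side $s$ supports $2^L-1$ wavelets. Each takes the values $\pm s^{-L/2}$ on $Q$, and along some axis its second half is the negative of its first. Pairing along that axis as in \eqref{eq:one} gives $|\langle\h,\z\rangle|\le\frac12s^{1-L/2}V_Q$. Let $S_0$ index the constant basis vector alone. Summing over the cubes and over $s=2^j$,
\[
\norm{\cc_{S_0^C}}_1\le\frac{2^L-1}{2}\sum_{j\ge1}2^{j(1-L/2)}\norm{\OM\z}_1=\kappa_L\norm{\OM\z}_1 .
\]
Use this in place of \eqref{eq:fine} in Steps 3 and 4.
\hfill$\Box$
\bigskip

A similar gain from two to three dimensions appears in the number of Gaussian measurements required in \cite{CX}.

\section{Epilogue - Does the Simple Argument Lose Anything?}
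\label{sec:sharp}

Step~2 charges the whole variation of the image to each scale, and one may suspect that a finer argument would avoid the resulting logarithm. Under the hypotheses of Theorem~\ref{thm:main} none can. The reason is that an edge placed a third of the way across a dyadic square is seen by every finer scale.

\begin{thm}[Necessity of the logarithm for the 2D-DIF operator]
\label{thm:sharp}
Fix $\delta\in(0,1)$ and an integer $a\ge2$. If $k\ge1$ and $d/k$ is large enough in terms of $a$ and $\delta$, then there are matrices $\A$, $\B$ and a non-constant image $\x$ such that $\A$ and $\B\HH^{-1}$ both have $\delta_{ak}\le\delta$, while
\[
\A\OM\x=0,\qquad \B\x=0,\qquad
\norm{\x}_2\ge\frac{\delta}{768\sqrt a}\cdot\frac{\log_2(d/k)}{\sqrt k}\norm{\OM\x}_1 .
\]
\end{thm}

\noindent{\em Proof:}
Put $\eta=\delta/3$, and call a non-zero vector $\vv$ \emph{flat} if $\sqrt{ak}\norm{\vv}_2\le\eta\norm{\vv}_1$. The matrix
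\[
\K_{\vv}=\mathbf I-\frac{\vv\,\mathrm{sign}(\vv)^T}{\norm{\vv}_1}
\]
annihilates $\vv$. If $\vv$ is flat and $\uu$ is $ak$-sparse, then $\norm{\K_{\vv}\uu-\uu}_2\le\norm{\vv}_2\norm{\uu}_1/\norm{\vv}_1\le\eta\norm{\uu}_2$. Thus $\K_{\vv}$ has $\delta_{ak}\le2\eta+\eta^2\le\delta$. We construct $\x$ so that $\OM\x$ and $\HH\x$ are both flat, and take $\A=\K_{\OM\x}$ and $\B=\K_{\HH\x}\HH$.

Let $P=2^r$ be the largest power of $4$ not exceeding $\sqrt{d/k}$, so that
\begin{equation}
\label{eq:P}
N\sqrt k\le d/P\le4N\sqrt k .
\end{equation}
Set $b=(P-1)/3$, which is an integer, and $\lambda=\eta r/(8\sqrt a)$. For large $d/k$ we have $r\ge\frac14\log_2(d/k)$ and $\lambda\ge1$. Let $\x$ consist of vertical stripes of period $P$: it equals $\lambda+1$ on the first $b$ columns of each period and $\lambda$ on the others. Then $\lambda N\le\norm{\x}_2\le2\lambda N$.

The entries of $\OM\x$ lie in $\{0,\pm1\}$, and between $d/P$ and $2d/P$ of them are non-zero. Hence $\norm{\OM\x}_1/\norm{\OM\x}_2\ge\sqrt{d/P}\ge\sqrt k\,(d/k)^{1/4}$, and $\OM\x$ is flat for large $d/k$.

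Next fix $s\in\{2,4,\dots,P\}$, and let $t$ be the remainder of $b$ modulo $s$. Since $s$ divides $3b+1$, it divides the positive integers $3t+1$ and $3(s-t)-1$. It follows that $t\ge1$ and $\min(t,s-t)\ge s/4$. There are $(N/P)(N/s)$ dyadic squares of side $s$ in which $\x$ equals $\lambda+1$ on the first $t$ columns and $\lambda$ on the rest. On each of them the first wavelet in \eqref{eq:haar} has coefficient $\min(t,s-t)$. So each of these $r$ scales contributes at least $d/(4P)$ to $\norm{\HH\x}_1$, and by \eqref{eq:P},
\[
\eta\norm{\HH\x}_1\ge\frac{\eta rN\sqrt k}{4}=2\lambda N\sqrt{ak}\ge\sqrt{ak}\norm{\HH\x}_2 .
\]
Thus $\HH\x$ is flat. Finally, \eqref{eq:P} gives $\norm{\OM\x}_1\le8N\sqrt k$. Hence $\norm{\x}_2\ge\lambda N\ge\lambda\norm{\OM\x}_1/(8\sqrt k)$, and the claim follows from $\lambda\ge\delta\log_2(d/k)/(96\sqrt a)$.
\hfill$\Box$
\bigskip

Without noise, $\x$ and $-\x$ have the same measurements, so any recovery method errs by at least $\norm{\x}_2$ on one of them. Take $a=5$ and $\delta=1/4$. For such a matrix $\A$, $\ell_1$-minimization satisfies \eqref{eq:blackbox} with absolute constants (see \cite[Proposition~2]{NW1} and \cite[Remark~2.5]{Giryes}), so all the hypotheses of Theorem~\ref{thm:main} hold. Since $\norm{\OM_{T^C}\x}_1\le\norm{\OM\x}_1$, the factor $\log_2(d/k)$ in that theorem has the best possible order. The same image shows this for \eqref{eq:sobolev}.

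\section{Discussion and Conclusion}
\label{sec:conc}

Stable recovery from transform domain samples depends on one simple property of the Haar basis: at each scale, the $\ell_1$-norm of the coefficients is controlled by that of the gradient. This gives the guarantee of \cite{Giryes} for images, with the optimal order of the logarithmic factor, and a guarantee with no logarithm in higher dimensions.

Needell and Ward \cite{NW1} conjectured that the logarithm in their own recovery theorem is an artifact of the proof. Theorem~\ref{thm:sharp} shows that it cannot be removed by improving the strong Sobolev inequality for all RIP matrices. However, our matrices are tailored to a single image, and their sampling scheme differs from the one studied here. We make no claim about that scheme or about typical random matrices.

\begin{thebibliography}{99}

\bibitem{CT} E.~J. Cand\`es, T.~Tao, Decoding by linear programming, IEEE Trans. Inf. Theory 51 (2005) 4203--4215.

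\bibitem{EMR} M.~Elad, P.~Milanfar, R.~Rubinstein, Analysis versus synthesis in signal priors, Inverse Problems 23 (2007) 947--968.

\bibitem{NDEG} S.~Nam, M.~E. Davies, M.~Elad, R.~Gribonval, The cosparse analysis model and algorithms, Appl. Comput. Harmon. Anal. 34 (2013) 30--56.

\bibitem{Giryes} R.~Giryes, Sampling in the analysis transform domain, arXiv:1410.6558.

\bibitem{CDPX} A.~Cohen, R.~DeVore, P.~Petrushev, H.~Xu, Nonlinear approximation and the space $BV(\mathbb{R}^2)$, Amer. J. Math. 121 (1999) 587--628.

\bibitem{NW1} D.~Needell, R.~Ward, Stable image reconstruction using total variation minimization, SIAM J. Imaging Sci. 6 (2013) 1035--1058. arXiv:1202.6429.

\bibitem{CDDD} A.~Cohen, W.~Dahmen, I.~Daubechies, R.~DeVore, Harmonic analysis of the space BV, Rev. Mat. Iberoamericana 19 (2003) 235--263.

\bibitem{NW2} D.~Needell, R.~Ward, Near-optimal compressed sensing guarantees for total variation minimization, IEEE Trans. Image Process. 22 (2013) 3941--3949. arXiv:1210.3098.

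\bibitem{KW} F.~Krahmer, R.~Ward, Stable and robust sampling strategies for compressive imaging, arXiv:1210.2380.

\bibitem{Poon} C.~Poon, On the role of total variation in compressed sensing, arXiv:1407.5339.

\bibitem{ADX} B.~Adcock, N.~Dexter, Q.~Xu, Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging, arXiv:2009.08555.

\bibitem{AWY} C.~An, H.-N. Wu, X.~Yuan, Enhanced total variation minimization for stable image reconstruction, arXiv:2201.02979.

\bibitem{KKS} F.~Krahmer, C.~Kruschel, M.~Sandbichler, Total variation minimization in compressed sensing, arXiv:1704.02105.

\bibitem{CX} J.-F. Cai, W.~Xu, Guarantees of total variation minimization for signal recovery, arXiv:1301.6791.

\bibitem{CRT} E.~J. Cand\`es, J.~Romberg, T.~Tao, Stable signal recovery from incomplete and inaccurate measurements, Comm. Pure Appl. Math. 59 (2006) 1207--1223.

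\end{thebibliography}

\end{document}
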